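# Sharp Resolution of Truncated Brownian Signatures with Applications to Market Anomaly Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A detector built on a truncated signature can only find anomalies that survive the truncation. We determine what survives when the data are a $d$-dimensional Brownian motion augmented by time. Put $q=d+1$. We prove that the exact signature of level $N$ determines the whole path on $[0,1]$ with uniform error $q^{-N/2+o(N)}$, and that no estimator achieves a better exponent in mean square. This gives a sharp threshold for a pump and dump of duration $\delta$ in the interior of the window, whose size is a fixed factor above the classical detection boundary. It can be detected from level $(1+\varepsilon)\log_q(1/\delta)$, while every test based on level $(1-\varepsilon)\log_q(1/\delta)$ is asymptotically powerless. The results are asymptotic for fixed $d$. They concern information, and we do not give an efficient algorithm.

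*Keywords:* Signature, Signature inversion, Brownian motion, Anomaly detection, Pump and dump

## 1. Introduction

Signature based anomaly detection replaces a window of market data by finitely many iterated integrals and passes them to a classifier. Akyildirim et al. (2022) use this approach to recognize forged Brownian price paths and short pump and dump events. Whatever classifier is chosen, its power is limited by the information in the features. The basic question is therefore how short an event can be and still be visible at level $N$.

Without truncation nothing is lost. This is due to Hambly and Lyons (2010) for bounded variation paths, up to tree-like pieces, and to Le Jan and Qian (2013) for multidimensional Brownian motion. When time is a coordinate, Akyildirim et al. recall the elementary reason: the signature contains all moments $\int t^j\,dX_t$. The first $N$ moments recover a Brownian path with error of order $N^{-1/2}$ (Foster et al., 2020; see also Barancikova et al., 2024). They are, however, only $dN$ of the roughly $q^N$ available coordinates.

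The quantitative inversion results closest to ours are those of Lyons and Xu (2018), Fermanian et al. (2023) and Schell (2026). They treat smooth or piecewise linear paths and give errors that are powers of $N$. Schell obtains optimal powers for several smoothness classes without a time coordinate. He also reads the signature as the moment sequence of a measure carried by the running signature, a viewpoint that we share. Recovery of a graph from moments through squares of polynomials is developed by Marx et al. (2021).

Our contribution has three parts.

1. With very high probability, every sufficiently regular path with the same level $N$ signature as a Brownian path is uniformly within $q^{-(1-\varepsilon)N/2}$ of it (Theorem 2.2).
2. The exponent is optimal (Theorem 3.2). On the exponential scale, $q^N$ signature coordinates locate the path as well as $q^N$ equally spaced observations.
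3. The level needed to detect a pump and dump of the size described in the abstract is $(1+o(1))\log_q(1/\delta)$ (Theorem 3.3).

The exact exponent requires two ideas. First, we construct features concentrated in time windows as short as a dimension count permits. We impose vanishing conditions at all scales and apply the Schwarz lemma, as in the auxiliary function method of transcendence theory (Waldschmidt, 2000). Brownian randomness, used once per scale, gives a matching lower bound at the centre of the window.

Second, we avoid squaring these features, since that would double the level and halve the exponent. We multiply each feature by a short Taylor polynomial of itself instead. This gives positivity on a tube around the path, and we shrink the tube step by step.

Section 2 proves the main theorem, Section 3 contains the converse and the applications, and Section 4 concludes.

## 2. Methodology

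Throughout, $d\ge1$ is fixed, $q=d+1$, $\beta=1+1/q$ and $N\to\infty$. A sequence is *negligible* if it is $O(e^{-AN})$ for every $A$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

### 2.1. Signatures

A *path* is a geometric rough path in $\mathbb R^d$ starting at $0$, with time added as coordinate $0$. This includes continuous bounded variation paths and Brownian motion $B$ with Stratonovich integrals. We write $S^w_{s,t}$ for the iterated integral of a word $w$ in $\{0,\dots,d\}$. The signature truncated at length $N$ is $S_N(X)_{s,t}$, and $S_N(X)=S_N(X)_{0,1}$. We use Chen's identity and the shuffle identity freely (Friz and Victoir, 2010).

The *weight* $\operatorname{wt}(w)$ is the length $|w|$ plus the number of zeros in $w$. For a truncated tensor $g$ with constant term $1$, put
$$\|g\|=\max_{w\neq\emptyset}|g^w|^{1/\operatorname{wt}(w)} .$$
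The prefixes of a word have distinct weights, so $\|gh\|\le\|g\|+\|h\|$. Signatures satisfy $\|g^{-1}\|=\|g\|$. The dilation $\Delta_\lambda$ multiplies $g^w$ by $\lambda^{\operatorname{wt}(w)}$. Euclidean norms are written $|\cdot|$.

**Definition 2.1.** A path is *$N$-regular* if $\|S_N(X)_{s,t}\|\le N^2|t-s|^{1/2-1/N}$ for all $s<t$.

**Theorem 2.2.** *Fix $\varepsilon>0$. With overwhelming probability, $B$ has the following property. Every $N$-regular path $Y$ with $S_N(Y)=S_N(B)$ satisfies*
$$\sup_{0\le t\le1}|Y_t-B_t|\le q^{-(1-\varepsilon)N/2}.$$

The path $Y$ may depend on $B$ in any way.

We use hypercontractivity (Nualart, 2006): a Wiener polynomial $F$ of degree at most $j$ satisfies $\|F\|_{L^k}\le(k-1)^{j/2}\|F\|_{L^2}$ for $k\ge2$.

**Lemma 2.3.** *Brownian motion on an interval of length at most $2$ is $N$-regular w.o.p.*

*Proof.* A Stratonovich iterated integral is a combination of at most $2^{|w|}$ Itô integrals with coefficients at most $1$. On an interval of length $h$, its $L^k$ norm is therefore at most $(C\sqrt{kh})^{\operatorname{wt}(w)}$.

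For dyadic intervals of generation $j$, take $k=N^2+2j$. By Markov's inequality, w.o.p. all these intervals satisfy $\|S_N\|\le2C\sqrt{kh}$. Dyadic decomposition and subadditivity then give the bound $C'(N+\sqrt{\log(4/h)})\sqrt h$ on every interval of length $h$. This implies the claim. ∎

### 2.2. Polynomials of the running signature

Set
$$b=q\lceil\log\log N\rceil,\qquad k_0=\lceil(\log N)^2\rceil,\qquad r=(k_0+1)b+3 .$$
We lift the path only to level $r$, and write $z_t=S_r(B)_{0,t}$.

A *polynomial* means a polynomial in the coordinates $z^w$ with $1\le|w|\le r$. The level and weight of a monomial are the total length and total weight of its words. For a polynomial we take the maximum over its monomials. Passing from $f$ to $f(z\,\cdot)$ increases neither quantity.

Suppose that $S_N(Y)=S_N(B)$, and let $z'_t=S_r(Y)_{0,t}$. The shuffle identity and $\int_0^1S^w_{0,t}\,dt=S^{w0}_{0,1}$ give
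$$\int_0^1f(z_t)\,dt=\int_0^1f(z'_t)\,dt\qquad\text{for every polynomial } f \text{ of level less than }N. \tag{1}$$

We measure sizes on the scale $\Theta=q^{\beta N^2/2}$. With the supremum taken over complex tensors $g$, define
$$M_f(z,x)=\log_\Theta\sup\{|f(zg)|:\ \|g\|\le q^{-xN/2}\}.$$
We say that $f$ has *order $j$ at $z$* if $f(z\,\cdot)$ has no monomial of weight less than $\beta jN$.

**Lemma 2.4.** *Let $f$ have weight at most $\beta mN$, with $m$ bounded, and let $x\le x'$.*

(a) $M_f(z,x)\le M_f(z,x')+m(x'-x)$.

(b) *If $f$ has order $j$ at $z$, then $M_f(z,x')\le M_f(z,x)-j(x'-x)$.*

(c) *If $\|z^{-1}z'\|\le N^3q^{-xN/2}$, then $M_f(z',x)\le M_f(z,x)+O(\log N/N)$.*

(d) *If $P(z\,\cdot)$ is the part of $f(z\,\cdot)$ below a given weight, then $M_P(z,x)$ and $M_{f-P}(z,x)$ are at most $M_f(z,x)+o(1)$.*

*Proof.* The function $\lambda\mapsto f(z\Delta_\lambda g)$ is a polynomial of degree at most $\beta mN$. The growth bound for polynomials outside a disc gives (a), the Schwarz lemma gives (b), and Cauchy's coefficient estimate gives (d). Part (c) follows from subadditivity and (a). ∎

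On an $N$-regular path, (c) applies to $z_s$ and $z_t$ whenever $|s-t|\le q^{-xN}$ and $0\le x\le2$.

We next select coordinates that are numerous, can be moved independently, and have few Taylor coefficients.

**Lemma 2.5.** *There are integers $n=q^{r(1-o(1))}$ and $\omega=\beta r(1+o(1))$, orthonormal linear forms $\alpha_1,\dots,\alpha_{Nn}$, and Lie elements $u_1,\dots,u_{Nn}$ with the following properties.*

(a) *All are supported on words of length $r$ and weight $\omega$. Moreover $\alpha_i(u_j)=\mathbf 1_{i=j}$ and $|u_j|\le e^{O(r)}$.*

(b) *For polynomials in the $\alpha_i$, having order $j$ at a given point amounts to at most $q^{jN+o(N)}$ linear conditions, uniformly in $j\ge0$ and in the point.*

*Proof.* Let $\mathcal W$ consist of the words $0^{b+1}1v_1\cdots v_{k_0}1$, where each block $v_i$ has length $b$ and exactly $b/q$ zeros. They have length $r$ and a common weight $\omega=\beta r+O(b)$. Also
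$$|\mathcal W|\ge\bigl(q^b/(b+1)\bigr)^{k_0}=q^{r(1-o(1))}.$$

The initial run of zeros is longer than every other run, so these are Lyndon words. The standard Lie bracketing $P_w$ of a Lyndon word equals $w$ plus lexicographically larger rearrangements of $w$ (Reutenauer, 1993, Theorem 5.1). Hence the matrix $(\langle w',P_w\rangle)_{w,w'\in\mathcal W}$ has determinant $1$.

Its norm is at most $(2q)^r$, so at least half of its singular values are at least $(2q)^{-r}$. The corresponding singular vectors give (a), with $n=\lfloor|\mathcal W|/(2N)\rfloor$ and with the $\alpha_i$ in the span of $\mathcal W$.

For (b), $f(zg)$ involves only those $g^v$ for which $v$ is a nonempty suffix of a word in $\mathcal W$. Such a suffix satisfies $|v|\le\operatorname{wt}(v)/\beta+b+3$. Thus
$$\sum_v q^{-\operatorname{wt}(v)/\beta}\le2rq^{b+4}=o(N).$$
The number of monomials of weight less than $\beta jN$ in these variables is at most
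$$q^{jN}\prod_v\bigl(1-q^{-\operatorname{wt}(v)/\beta}\bigr)^{-1}=q^{jN+o(N)} .\qquad∎$$

### 2.3. Random central shifts

A Lie element $\zeta$ of length $r$ is central in the algebra truncated at $r$, and $z(1+\zeta)=z+\zeta$. Small shifts of this kind hardly change the law of a Brownian signature.

**Lemma 2.6.** *There is a negligible sequence $\pi_N$ such that, for all such $\zeta$, the laws of $z_1$ and $z_1+\zeta$ have total variation distance at most $\pi_N+e^N|\zeta|$.*

*Proof.* Let $\mathfrak h$ be spanned by $e_1,\dots,e_d$ and all Lie brackets of lengths $2,\dots,r$. Put
$$v^i_t=z_te_iz_t^{-1}=\sum_wS^w_{0,t}\operatorname{ad}_we_i,\qquad \Gamma=\sum_{i=1}^d\int_0^1v^i_t\otimes v^i_t\,dt,$$
where $\operatorname{ad}_w$ is the iterated adjoint action of the letters of $w$. Call a quantity *mild* if it is at most $\exp((\log N)^{O(1)})$. We first show that the norm of $\Gamma^{-1}$ on $\mathfrak h$ is mild w.o.p.

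Fix a unit vector $\ell\in\mathfrak h$. Dynkin's identity reads $\ell=\sum_w\ell^w[w]/|w|$, where $[w]$ is the right-normed bracket. Each nonzero bracket other than $e_0$ equals $\pm\operatorname{ad}_{w'}e_i$ with $i\ne0$. Hence some coefficient $\langle\ell,\operatorname{ad}_we_i\rangle$ has modulus at least $q^{-r-1}$.

For any coefficients $c_w$ and any $h\le1$,
$$\sup_{t\le h}\Big\|\sum_{|w|\le r}c_wS^w_{0,t}\Big\|_{L^2}\ge h^r\max_w|c_w|/K_1, \tag{2}$$
with $K_1$ mild. To prove this, scale to $h=1$ and pass to Itô integrals. This change of basis and its inverse have norm $e^{O(r)}$. Integrals with different sequences of nonzero letters are orthogonal.

For a fixed sequence of $k$ such letters, the squared norm integrated over $t$ is the squared $L^2$ norm of a polynomial on $\{s_i\ge0,\ s_0+\dots+s_k\le1\}$. Its coefficients in the basis $\prod s_i^{j_i}/j_i!$ are the Itô coefficients. Restricting to the cube $[0,1/(r+1)]^{k+1}$ and expanding in Legendre polynomials proves (2).

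Now split $[0,1]$ into $K=\lceil e^{r^2}\rceil$ equal intervals, and note that $K^r$ is mild. On an interval starting at $s$, condition on the past and apply (2) to $\operatorname{Ad}_{z_s}^*\ell$. By hypercontractivity and the Paley–Zygmund inequality, with conditional probability at least $9^{-r}/2$ the interval contains a time at which
$$\max_i|\langle\ell,v^i_t\rangle|\ge|\operatorname{Ad}^*_{z_s}\ell|/K_2,$$
with $K_2$ mild. The probability that all intervals fail is at most $\exp(-9^{-r}K/2)$.

On an $N$-regular path, the norms of $\operatorname{Ad}_{z_t}^{\pm1}$ and the $1/3$-Hölder norms of the $v^i$ are mild. A net of the unit sphere with mild inverse mesh needs only $\exp(e^{O(r)})$ points. A union bound therefore shows that w.o.p. $\sup_{t,i}|\langle\ell,v^i_t\rangle|$ has a mild reciprocal, uniformly in $\ell$. Hölder continuity gives the assertion about $\Gamma$.

Finally, let $\chi=\chi_0(e^{-N/4}\operatorname{tr}\Gamma^{-1})$, where $\chi_0$ is a smooth cutoff equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty]$. Then $\chi=1$ w.o.p. Set $U^i_t=\chi\langle\Gamma^{-1}\zeta,v^i_t\rangle$.

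The Malliavin derivative is $D^i_tz_1=v^i_tz_1$, so $D_Uz_1=\chi\zeta$. Fixed moments of $v$, $\Gamma$ and their derivatives are $e^{O(r)}$. The Skorokhod integral therefore satisfies
$$\|\operatorname{div}U\|_{L^2}\le\|U\|_{1,2}\le e^{N/2+O(r)}|\zeta|.$$
For smooth bounded $\phi$ with bounded gradient, integration by parts (Nualart, 2006, Section 1.3) gives
$$\mathbb E\bigl[\chi\,(\phi(z_1+\zeta)-\phi(z_1))\bigr]=\int_0^1\mathbb E\bigl[\phi(z_1+\lambda\zeta)\operatorname{div}U\bigr]d\lambda .$$
The lemma follows. ∎

The next lemma adapts the distance estimates for perturbed product tensors of Bhaskara et al. (2014) and Anari et al. (2018). Here new constraints may be added after each factor is revealed.

**Lemma 2.7.** *Let $(\mathcal F_s)_{s=0}^p$ be a filtration and let $\kappa>0$. For $1\le s\le p$, assume that:*

- *$\xi_s$ is uniform on $[-\sigma_s,\sigma_s]^n$, is $\mathcal F_s$-measurable, and is independent of $\mathcal F_{s-1}$;*
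- *$A_s$ is a random vector such that $A_s-\xi_s$ is $\mathcal F_0$-measurable;*
- *$W_s\subset(\mathbb R^n)^{\otimes p}$ is an $\mathcal F_{s-1}$-measurable subspace with $\dim W_s\le\frac12 8^{-p}n^{p-s+1}$.*

*With probability at least $1-p\kappa$, there is a unit tensor $\ell$ orthogonal to every $W_s$ such that*
$$|\langle\ell,A_1\otimes\dots\otimes A_p\rangle|\ge\prod_{s=1}^p\lambda_s,\qquad\lambda_s=\frac{\kappa\sigma_s}{\sqrt{2n}} .$$

*Proof.* Let $C_s$ contract the first $s$ slots with $A_1,\dots,A_s$. We construct nonzero $\mathcal F_s$-measurable subspaces $V_s$, orthogonal to $W_1,\dots,W_s$, such that
$$\dim V_s\ge8^{-s}n^{p-s},\qquad |C_s\ell|\ge\lambda_1\cdots\lambda_s|\ell|\quad(\ell\in V_s).$$
Start with the whole space. Given $V_{s-1}$, let $E=C_{s-1}(V_{s-1}\cap W_s^\perp)$. Then $\dim E\ge\frac12\dim V_{s-1}$.

Let $T_i$ contract the first slot of $E$ with the $i$-th basis vector. Since $\sum_iT_i^*T_i$ is the identity, some $T_i$ has squared Hilbert–Schmidt norm at least $\dim E/n$. Its operator norm is at most $1$. Hence $|T_iv|\ge|v|/\sqrt{2n}$ on a subspace $E_0$ with $\dim E_0\ge\dim E/(2n)$.

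Condition also on all coordinates of $\xi_s$ except the $i$-th, which we call $\xi$. On $E_0$, contraction with $A_s$ has the form $T+\xi T_i$. Call $\xi$ bad if more than half of the singular values of this map are below $\lambda_s$. For two bad values, the corresponding subspaces share a nonzero vector. The two values thus differ by at most $2\lambda_s\sqrt{2n}$, so $\xi$ is bad with probability at most $\kappa$.

If $\xi$ is not bad, the contraction is bounded below by $\lambda_s$ on a subspace of $E_0$ of at least half its dimension. Take $V_s$ to be the preimage of that subspace in $V_{s-1}\cap W_s^\perp$. ∎

### 2.4. Localized features

Extend $B$ to a two-sided Brownian motion, so that the endpoints of $[0,1]$ need no separate treatment.

**Proposition 2.8.** *Fix $0\le x_0<a<c$, $\eta\ge0$ and $J>c-a$, and suppose that $m=(1+\eta)(a-x_0)+J\le1$. For each $\tau$, w.o.p. there is a real polynomial $f$ of level at most $mN$ and weight at most $(\beta m+o(1))N$ such that*
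$$f(z_\tau)=1,\qquad M_f(z_\tau,a)\le o(1),$$
*and such that, whenever $|t-\tau|=q^{-yN}$ with $x_0\le y\le a$,*
$$M_f(z_t,c)\le-\tfrac\eta2(a-y)^2-(c-a)\bigl(J-(c-a)\bigr)+o(1).$$
*All estimates are uniform in $\tau$ and $t$.*

*Proof.* By Brownian scaling and left translation, we may assume that $x_0=\tau=0$ and that $z_t=S_r(B)_{-1,t}$ on $[-1,1]$. Put
$$p=\lfloor mN/r\rfloor,\qquad y_s=\min\Big\{a,\frac{(s-1)r}{(1+\eta)N}\Big\},\qquad h_s=2^{1-s}q^{-y_sN},$$
$$\kappa=e^{-N\sqrt r},\qquad\sigma_s=\kappa(h_s/2)^{\omega/2}.$$
Let $\alpha^{(s)}=(\alpha_{(s-1)n+i})_{i\le n}$. Before normalization, our polynomial has the form
$$f(z)=\langle\ell,\alpha^{(1)}(z)\otimes\dots\otimes\alpha^{(p)}(z)\rangle,\qquad|\ell|=1 .$$
It has the required level and weight.

*Step 1: one random shift for each factor.* Cut $[-1,1]$ at $\pm h_1,\dots,\pm h_{p+1}$, and sample the level $r$ signatures of the pieces with their Brownian laws. Take independent $\xi_s$, uniform on $[-\sigma_s,\sigma_s]^n$, and put $\zeta_s=\sum_i\xi^i_su_{(s-1)n+i}$. Multiply the signature of $[-h_s,-h_{s+1}]$ by $1+\zeta_s$, and that of $[h_{s+1},h_s]$ by $1-\zeta_s$.

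Using independent auxiliary variables, fill in each lifted piece from its Brownian conditional law given its signature. We use a version of this law that always has the prescribed endpoint.

The two pieces at stage $s$ have length at least $h_s/2$. By scaling and Lemma 2.6, the resulting law of $z$ is at negligible total variation distance from the true one. We may therefore work in this model, where the bound of Lemma 2.3 on the increments of $z$ still holds w.o.p.

Let $\mathcal F_s$ be generated by the unshifted signatures, the auxiliary variables and $\xi_1,\dots,\xi_s$. The shifts are central and cancel in pairs. Hence $z_t$ is $\mathcal F_{s-1}$-measurable for $|t|\ge h_s$. By Lemma 2.5(a), the vector $A_s=\alpha^{(s)}(z_0)$ equals $\xi_s$ plus an $\mathcal F_0$-measurable vector.

*Step 2: vanishing conditions.* Let $\mathcal X$ be the set of multiples of $\lfloor\sqrt N\rfloor/N$ in $[0,c]$. For each $x\in\mathcal X$ and each $t\in q^{-xN}\mathbb Z$ with $|t|=q^{-yN}$ and $0\le y\le a$, require that
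$$f\text{ has order }m-\eta y-x-\theta_N\text{ at }z_t. \tag{3}$$
Here $\theta_N\to0$ is chosen below. These orders are positive for large $N$, because $J>c-a$.

Assign the conditions at $t$ to the first $s$ with $h_s\le|t|$. This $s$ is at most $p$, since $h_p\le q^{-aN}$. Let $W_s$ be the span of the conditions assigned to $s$. It is $\mathcal F_{s-1}$-measurable.

If a point is assigned to $s\ge2$, then $y_{s-1}<y\le a$, and so $(1+\eta)y_{s-1}N=(s-2)r$. At scale $x$ there are at most $2q^{(x-y_{s-1})N}$ such points. Lemma 2.5(b) gives
$$\dim W_s\le\sum_{x\in\mathcal X}2q^{(x-y_{s-1})N}q^{(m-\eta y_{s-1}-x-\theta_N)N+o(N)}\le q^{mN-sr-\theta_NN+o(N)} .$$
The last bound also holds for $s=1$. On the other hand, $\frac12 8^{-p}n^{p-s+1}=q^{mN-sr-o(N)}$. If $\theta_N\to0$ slowly enough, Lemma 2.7 applies.

Thus w.o.p. some unit tensor $\ell$ satisfies (3) and $|f(z_0)|\ge\prod_s\lambda_s$. The factors $\kappa^{2p}$, $(2n)^{p/2}$ and $2^{\omega p^2}$ are all $\Theta^{o(1)}$. Therefore
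$$\log_\Theta|f(z_0)|\ge-\frac rN\sum_{s=1}^py_s-o(1)=-\mu-o(1),\qquad \mu=\tfrac12(1+\eta)a^2+aJ. \tag{4}$$

*Step 3: the matching upper bound.* Since $|\ell|=1$, regularity gives $M_f(z_t,0)\le o(1)$.

Let $|t|=q^{-yN}$ with $y\le a$, and let $x<x'$ be consecutive in $\mathcal X$. Round $t$ away from zero to a point $t'\in q^{-x'N}\mathbb Z$. By (3), $f$ has order $m-\eta\min(x',y)-x'-\theta_N$ at $z_{t'}$. Lemma 2.4(b) and two uses of Lemma 2.4(c) give
$$M_f(z_t,x')\le M_f(z_t,x)-(x'-x)\bigl(m-\eta\min(x',y)-x'-\theta_N\bigr)+O(\log N/N).$$
Summing over the $O(\sqrt N)$ scales yields
$$M_f(z_t,c)\le-\int_0^c\bigl(m-\eta\min(x,y)-x\bigr)dx+o(1). \tag{5}$$
The same argument at $t=0$, with $t'=q^{-x'N}$ and stopped at scale $a$, gives
$$M_f(z_0,a)\le-\int_0^a\bigl(m-(1+\eta)x\bigr)dx+o(1)=-\mu+o(1).$$
The integral in (5) is at least $\mu+\frac\eta2(a-y)^2+(c-a)(J-(c-a))$. Divide $f$ by $f(z_0)$ and use (4). ∎

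### 2.5. Proof of Theorem 2.2

We may assume that $\varepsilon<1/4$. Put $\gamma=10^{-4}\varepsilon^2$. For a competitor $Y$ with lift $z'$, consider the statement
$$\mathrm T(c):\qquad\|z_t^{-1}z'_t\|\le q^{-cN/2}\quad\text{for all }t\in[0,1].$$
We prove $\mathrm T(3\gamma/2)$. We also prove that $\mathrm T(a+\gamma)$ implies $\mathrm T(a+3\gamma/2)$ for each positive multiple $a\le1-4\varepsilon$ of $\gamma/2$. Together these give $\mathrm T(1-4\varepsilon)$, and the theorem follows because $\varepsilon$ is arbitrary.

For every such $a$ and every $\tau\in q^{-N}\mathbb Z\cap[0,1]$, take three polynomials from Proposition 2.8. For $a=0$ take only $H$.

| | $x_0$ | window scale | tube scale | $\eta$ | $J$ | $m$ |
|---|---|---|---|---|---|---|
| $f$ | $0$ | $a$ | $a+\gamma$ | $\varepsilon$ | $\varepsilon$ | at most $1-2\varepsilon$ |
| $G$ | $a$ | $a+\gamma/2$ | $a+\gamma$ | $0$ | $41\gamma/2$ | $21\gamma$ |
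| $H$ | $a$ | $a+2\gamma$ | $a+3\gamma$ | $0$ | $2\gamma$ | $4\gamma$ |

The window and tube scales are the parameters called $a$ and $c$ in the proposition. By a union bound, w.o.p. all these polynomials exist and $B$ is $N$-regular. The rest of the argument is deterministic.

*Step 1: positivity on the tube.* Let $P(z_\tau\,\cdot)$ be the part of $f(z_\tau\,\cdot)$ of weight less than $40\beta\gamma N$, and set
$$F=f\,P\,G^2H^2 .$$
Its level is at most $(1-2\varepsilon+110\gamma)N\le(1-\varepsilon)N$.

Consider a real point $z_tg$ with $\|g\|\le q^{-(a+\gamma)N/2}$, and write $|t-\tau|=q^{-yN}$. We bound $\log_\Theta$ of each factor at this point, using Proposition 2.8 and Lemma 2.4. Terms $o(1)$ are omitted.

- If $y\le a$, put $x=a-y$. Then $\log_\Theta|F|$ is at most
$$\bigl[-\tfrac\varepsilon2x^2-\gamma(\varepsilon-\gamma)\bigr]+40\gamma x+42\gamma\bigl(x+\tfrac\gamma2\bigr)+8\gamma(x+2\gamma).$$
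Maximizing over $x$ gives $4050\gamma^2/\varepsilon-\gamma\varepsilon+38\gamma^2\le-2\gamma^2$.
- If $a\le y\le a+\gamma/2$, the bounds for $f,P,G,H$ are $0,\,0,\,-10\gamma^2,\,8\gamma^2$. Hence $\log_\Theta|F|\le-4\gamma^2$.
- If $y\ge a+\gamma/2$, the bounds for $f-P,P,G,H$ are $-20\gamma^2,\,0,\,0,\,8\gamma^2$. Hence $\log_\Theta|F-(PGH)^2|\le-4\gamma^2$.

Consequently
$$F\ge-\Theta^{-2\gamma^2+o(1)}\quad\text{on the whole tube}. \tag{6}$$
On the Brownian curve itself, $\log_\Theta|H|\le-\gamma^2+o(1)$ for $a\le y\le a+2\gamma$. Combining this with the bounds above gives
$$|F(z_t)|\le\Theta^{-2\gamma^2+o(1)}\qquad\text{if }|t-\tau|\ge q^{-(a+2\gamma)N}. \tag{7}$$

For $a=0$ we take $F=H^2$. Then (7) holds and $F\ge0$ at all real points, so no tube is needed.

*Step 2: the competitor visits a smaller ball.* Put $\rho=q^{-(a+7\gamma/4)N/2}$ and
$$\psi(z)=\sum_{1\le|w|\le r}\Big(\frac{(z_\tau^{-1}z)^w}{\rho^{\operatorname{wt}(w)}}\Big)^2 .$$
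This polynomial has level at most $2r$. It is at most $e^{O(Nr)}=\Theta^{o(1)}$ on both lifted paths. By regularity, $\psi(z_t)\le1/2$ for $|t-\tau|\le q^{-(a+2\gamma)N}$.

We have $F(z_\tau)=1$ and $M_F(z_\tau,a+2\gamma)\le o(1)$. On that ball the Schwarz lemma gives $|F(z_\tau g)-1|\le\Theta^{o(1)}\|g\|$. Hence $F(z_t)\ge1/2$ on an interval of length $\Theta^{-o(1)}$ next to $\tau$. Together with (6) and (7), this gives
$$\int_0^1F(z_t)\bigl(1-\psi(z_t)\bigr)dt\ge\Theta^{-o(1)} .$$

Assume $\mathrm T(a+\gamma)$, or assume $a=0$. If $\psi(z'_t)\ge1$ for all $t$, then (6) bounds the same integral along $z'$ above by $\Theta^{-2\gamma^2+o(1)}$. This contradicts (1). Thus $\|z_\tau^{-1}z'_t\|<\rho$ for some $t$, and the time coordinate shows that $|t-\tau|<\rho^2$.

Given $s\in[0,1]$, choose $\tau$ with $|s-\tau|\le q^{-N}\le\rho^2$, and take the corresponding $t$. Regularity of both paths gives
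$$\|z_s^{-1}z'_s\|\le\|z_s^{-1}z_\tau\|+\|z_\tau^{-1}z'_t\|+\|(z'_t)^{-1}z'_s\|\le N^3\rho\le q^{-(a+3\gamma/2)N/2}.$$
This is $\mathrm T(a+3\gamma/2)$. ∎

## 3. Applications

The log-price of a geometric Brownian motion with known drift and invertible volatility is, together with time, an invertible linear image of $(t,B_t)$. Its truncated signature therefore carries the same information as $S_N(B)$. We state the results for $B$.

### 3.1. Recovery of price paths

Both converse results come from an exact formula for mutual information. For $N=1$ it is the insider information formula of Pikovsky and Karatzas (1996).

**Lemma 3.1.** *There is an integer $1\le Q\le4q^N$ such that, for $0<u<T$,*
$$I\bigl(B|_{[0,u]};\,S_N(B)_{0,T}\bigr)=\frac Q2\log\frac T{T-u}.$$

*Proof.* Define $\mathfrak h$ as in Lemma 2.6, now at level $N$. Write $S_N(B)_{0,t}=e^{te_0}k_t$ with $k_t\in\exp\mathfrak h$. Then
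$$dk=[k,e_0]\,dt+\sum_{i=1}^dke_i\circ dB^i .$$
This equation satisfies the parabolic Hörmander condition. In exponential coordinates its coefficients are polynomial, and the solution, its Jacobian and the inverse Jacobian have all moments. Under these conditions the Malliavin matrix has all inverse moments (Hairer, 2011). Hence $k_t$ has a bounded density for Haar measure, and finite differential entropy $\mathsf H(t)$.

Let $Q$ be the sum of the weights of a homogeneous basis of $\mathfrak h$. The Lie elements of length $j$ have dimension at most $q^j/j$ and weight at most $2j$. Thus $Q\le4q^N$.

Brownian scaling gives $\mathsf H(t)=\mathsf H(1)+\frac Q2\log t$. Given $B|_{[0,u]}$, Chen's identity shows that $k_T$ is a left translate of an independent copy of $k_{T-u}$. The mutual information is therefore $\mathsf H(T)-\mathsf H(T-u)$. ∎

**Theorem 3.2.** *Let $\widehat B=\mathbb E[B\mid S_N(B)]$. For every fixed $k\ge1$,*
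$$\Big(\mathbb E\sup_{t\le1}|B_t-\widehat B_t|^k\Big)^{1/k}\le q^{-N/2+o(N)} .$$
*Conversely, every $S_N(B)$-measurable estimator $X$ satisfies*
$$\mathbb E\int_0^1|B_t-X_t|^2dt\ge\frac{q^{-N}}{32\pi^2}.$$

*Proof.* Let $Y$ be a conditionally independent copy of $B$ given $S_N(B)$. It is a Brownian motion with the same truncated signature, and it is $N$-regular w.o.p. Jensen's inequality, Theorem 2.2 and the Cauchy–Schwarz inequality give
$$\mathbb E\|B-\widehat B\|_\infty^k\le\mathbb E\|B-Y\|_\infty^k\le q^{-(1-\varepsilon)Nk/2}+\text{a negligible term}.$$

For the converse, expand $B^1$ on $[0,1/2]$ in its Karhunen–Loève basis. The coefficients are $\xi_j/(\pi(2j-1))$ with independent standard normal $\xi_j$. By independence and Lemma 3.1, the informations $I_j=I(\xi_j;S_N(B))$ satisfy $\sum_{j\le Q}I_j\le\frac Q2\log2$.

The Gaussian entropy bound shows that the mean square error for $\xi_j$ is at least $e^{-2I_j}$. By convexity, the first $Q$ of these errors sum to at least $Q/2$. The total error is therefore at least $(2\pi Q)^{-2}Q/2\ge q^{-N}/(32\pi^2)$. ∎

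By Markov's inequality, for every $\varepsilon>0$,
$$\|B-\widehat B\|_\infty\le q^{-(1-\varepsilon)N/2}\quad\text{w.o.p.} \tag{8}$$

### 3.2. Pump and dump detection

Fix a continuous piecewise linear profile $\varphi$ supported in $[0,1]$, with $\int\varphi'^2=1$. A triangle is the basic example. Under normal conditions we observe the signature of $B$. Under manipulation we observe the signature of
$$B_t+\sqrt{2\varrho\,\delta\log(1/\delta)}\;\varphi\Big(\frac{t-\tau}\delta\Big)e_1,$$
where the starting time $\tau\in[1/4,3/4]$ is unknown.

When the full path is observed, the classical detection boundary is $\varrho=1$ (see Arias-Castro et al., 2005). We show that the truncated signature attains this boundary, and we locate the level at which it starts to do so.

**Theorem 3.3.** *Fix $\varrho>1$ and $\varepsilon\in(0,1)$, and let $\delta\to0$.*

(a) *If $N\ge(1+\varepsilon)\log_q(1/\delta)$, there is a test based on $S_N$ whose two error probabilities tend to zero, uniformly in $\tau$.*

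(b) *If $N\le(1-\varepsilon)\log_q(1/\delta)$, the sum of the two error probabilities of any test based on $S_N$ tends to one, even if $\tau$ is known.*

*Proof.* (a) We may discard levels and take $N=\lceil(1+\varepsilon)\log_q(1/\delta)\rceil$. By (8), the estimator of Theorem 3.2 is within $o(\sqrt\delta)$ of the underlying path w.o.p. under the null. Each alternative has a Cameron–Martin density with $L^2$ norm $\delta^{-\varrho}=e^{O(N)}$. The same accuracy therefore holds under every alternative.

For a path $X$, define
$$Z_s(X)=\delta^{-1/2}\int\varphi'\Big(\frac{t-s}\delta\Big)dX^1_t .$$
This is a fixed finite combination of values of $X$, multiplied by $\delta^{-1/2}$. It can thus be computed from the estimator with error $o(1)$, uniformly in $s$.

Choose $1<\varrho'<\varrho$. Reject if the estimated $Z_s$ exceeds $\sqrt{2\varrho'\log(1/\delta)}$ somewhere on a grid of mesh $\delta/\log(1/\delta)$ in $[1/4,3/4]$. Under the null each $Z_s$ is standard normal, so the rejection probability tends to zero by a union bound. Under the alternative, the statistic at the grid point nearest to $\tau$ has variance $1$ and mean $(1-o(1))\sqrt{2\varrho\log(1/\delta)}$. The power therefore tends to one.

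(b) Split $[\tau,\tau+\delta]$ into $K=\lceil2\varrho\log(1/\delta)\rceil$ intervals, of lengths $u_1,\dots,u_K$, on each of which the drift has energy at most $1$. Switch on the drift one interval at a time, from left to right.

At step $i$, the past has the same law in both models. It acts on the remaining signature by an independent left multiplication, so we can discard it. Let $\nu$ be the null law of the remaining signature, and let $\nu_W$ be its conditional law given the Brownian piece $W$ on interval $i$. Let $L$ be the Cameron–Martin density of that piece, so that $\mathbb EL^2\le e$.

The Cauchy–Schwarz inequality, Pinsker's inequality and Lemma 3.1 bound the change in total variation by
$$\mathbb E\bigl[L\,d_{\mathrm{TV}}(\nu_W,\nu)\bigr]\le\Big(\frac e2\,\mathbb E\,\mathrm{KL}(\nu_W\,\|\,\nu)\Big)^{1/2}\le C\sqrt{Qu_i}.$$
Summing over $i$, the two laws of $S_N$ are at distance at most
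$$C\sqrt{QK\delta}=O\Big(\sqrt{q^N\delta\log(1/\delta)}\Big),$$
which tends to zero. ∎

**Remark 3.4.** Part (b) applies to every procedure that sees the window only through $S_N$. This includes logistic regression, robust covariance and isolation forests, with any amount of independent training data.

## 4. Conclusion

For time-augmented Brownian motion, the exact signature of level $N$ resolves time scales down to $(d+1)^{-N+o(N)}$, uniformly over the window, and this exponent cannot be improved. The same scale decides whether a pump and dump near the detection boundary is visible.

These are asymptotic statements. Our $o(N)$ terms give no useful bound at the small levels used in practice, and we do not claim that the estimator is numerically stable or efficiently computable. It remains open whether an efficient algorithm reaches the same exponent. The corresponding exponents for signatures without time and for randomized signatures are not addressed here.
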